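# BarrierSketch: A Short Deterministic Proof of Fast Matrix Sketching over Sliding Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fast stream of $d$-dimensional vectors often has to be summarized by a small matrix that approximates the covariance of its most recent rows. For rows of squared norm in $[1,R]$, the main theorem of AeroSketch (Yin et al., SIGMOD 2026) achieves relative error $O(\varepsilon)$ in space $O(\frac d\varepsilon\log R)$ and amortized update time $O(\frac d\varepsilon\log d\log R)$, with constant success probability. Its proof rests on convergence theorems for two randomized eigensolvers.

We give a short, self-contained proof of these bounds by replacing both eigensolvers with one scalar test. If a row passes the test, it can safely be inserted. If it fails, the test has already computed a direction to remove. The resulting algorithm, BarrierSketch, is deterministic and saves the factor $\log d$. A variant has amortized update time $O(\frac d\varepsilon+\log R)$.

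## 1 Introduction

Monitoring and online learning systems receive more vectors than they can store, and often only the recent ones matter. A *sliding window matrix sketch* approximates the covariance of the last $N$ vectors in little memory [3].

**Table 1.** Sliding window sketches with relative covariance error $O(\varepsilon)$. All use $O(\frac d\varepsilon\log R)$ space.

| Method | Amortized update time | Success probability |
|---|---|---|
| Fast-DS-FD [2] | $O((\frac d\varepsilon+\frac1{\varepsilon^3})\log R)$ | $1$ |
| AeroSketch [1, Theorem 3.1] | $O(\frac d\varepsilon\log d\log R)$ | $\frac{99}{100}\big(1-\frac{2}{\pi\sqrt{e\,d\log_2 d}}\big)$ |
| AeroSketch [1, Corollary 3.2] | $O(\frac d\varepsilon\log d\log R\log^2\frac1\delta)$ | $1-\delta$ |
| **Theorem 1** | $O(\frac d\varepsilon\log R)$ | $1$ |
| **Theorem 2** | $O(\frac d\varepsilon+\log R)$ | $1$ |

The algorithms of [1, 2] keep a small residual matrix. When one of its directions becomes heavy, they move that direction into a timestamped *snapshot*. The expensive part is finding heavy directions on time.

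Fast-DS-FD finds them by factorization. AeroSketch detects them by Power Iteration and extracts them by a doubling search over Simultaneous Iteration. Its analysis needs the convergence theorems of Kuczyński and Woźniakowski [13] and Musco and Musco [14]. Its snapshots can also contribute indefinite matrices, which requires a further eigenvalue perturbation argument at query time. We know of no other proof of its bounds. This suggests a question: *is an eigensolver needed to find the heavy directions?*

We show that it is not. Our contributions are:

- **A simpler proof.** We obtain every guarantee of [1, Theorem 3.1], for the same problem and cost model. The tools are the Frequent Directions reduction, Cauchy–Schwarz, and the Sherman–Morrison identity. Theorem 3.1 is phrased for a particular algorithm. We keep that algorithm's outer structure and replace its randomized step, so we make no claim about the randomized step itself.
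- **Stronger bounds.** Our error bound holds at all times and on every stream. Yin et al. [1] ask for a deterministic algorithm with amortized time $O(d/\varepsilon)$. We give one for sliding windows whenever $\log R=O(d/\varepsilon)$, and for persistent and distributed streams with no such condition.

## 2 Preliminaries and Related Work

### 2.1 Problem Definition: Matrix Sketching

At time $t=1,2,\dots$ a row $a_t\in\mathbb R^{1\times d}$ arrives, with $1\le\|a_t\|^2\le R$. Let $A_{s,T}$ consist of the rows arriving in $(s,T]$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\preceq$ for the positive semidefinite order.

**Problem 1 (Matrix Sketching over Sliding Window [1–3]).** Fix $\varepsilon\in(0,1]$ and a window size $N$. At any time $T$, put $s=\max(T-N,0)$ and $A_W=A_{s,T}$. Report a small matrix $B$ with
$$\|A_W^\top A_W-B^\top B\|\le O(1)\,\varepsilon\|A_W\|_F^2 .$$

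As in [1, 2, 4], we count words and exact arithmetic operations, and a thin SVD of an $O(\ell)\times d$ matrix costs $O(d\ell^2)$ time and linear space. In complexity bounds, $\log x$ means $\max(1,\log_2x)$. Throughout, $\ell=\lceil1/\varepsilon\rceil$.

### 2.2 Rank-One Operators

Let $M$ and $M\mp v^\top v$ be positive definite, where $v$ is a row. The Sherman–Morrison identity [15], which is checked by multiplying out, states that
$$(M\mp v^\top v)^{-1}=M^{-1}\pm\frac{hh^\top}{1\mp vh},\qquad h=M^{-1}v^\top.\tag{1}$$

*Remark.* Controlling a largest eigenvalue through a shifted inverse and (1) comes from the barrier method of Batson, Spielman and Srivastava [8], which was used online in [9]. Applying a shifted inverse to find a heavy direction is classical inverse iteration; see [10]. Our way of removing a direction is Wedderburn's rank-one reduction [11], and Sparse Frequent Directions [12] likewise projects from the left. What we add is the observation that, for a short row, a failed barrier test supplies a heavy enough direction in a single step (Lemma 1).

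### 2.3 Frequent Directions

Frequent Directions [4, 5] is based on the following operation. Use the SVD to write $C^\top C=\sum_i\sigma_i^2v_iv_i^\top$, where $\sigma_1\ge\sigma_2\ge\cdots$ and $\sigma_i=0$ beyond the rank. Then $\mathrm{Reduce}(C)$ is the matrix with rows $\sqrt{\sigma_i^2-\sigma_\ell^2}\,v_i^\top$, for those $i$ with $\sigma_i>\sigma_\ell$. It has fewer than $\ell$ rows.

Call a matrix $D$ *flat* if $D\succeq0$ and $\ell\|D\|\le\operatorname{tr}D$. The next fact is the usual analysis of this operation, in the form given by Liberty [6].

**Fact 1.** *Reduce decreases $C^\top C$ by a flat matrix, and a sum of flat matrices is flat.*

*Proof.* The decrease is $\sum_i\min(\sigma_i^2,\sigma_\ell^2)v_iv_i^\top$. It has norm $\sigma_\ell^2$ and trace at least $\ell\sigma_\ell^2$. The claim about sums is the triangle inequality. ∎

## 3 Our Framework: BarrierSketch

### 3.1 BarrierSketch Framework Description

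#### 3.1.1 High-level idea

We keep the residual $C$ below a barrier: $C^\top C\prec3\theta I$. Appending a row $a$ preserves this condition if
$$a(3\theta I-C^\top C)^{-1}a^\top<1.$$
If a short row fails this test, the inverse must have stretched it considerably. The stretched vector is then a direction in which $C$ is already heavy. We remove that direction and test again.

The surrounding scheme of snapshots, queues and geometric thresholds is that of DS-FD [2], which builds on Lee and Ting [7]. We follow AeroSketch [1] in never restarting the residual and in charging its value at the start of the window to the error.

#### 3.1.2 Data Structures

A *level* with threshold $\theta>0$ holds a matrix $C$ with $d$ columns, initially with no rows. It also holds
$$H=(3\theta I-C^\top C)^{-1},$$
stored as $\frac1{3\theta}I$ plus a list of rank-one terms. Each rank-one change to $C^\top C$ appends one term, by (1). After a call to Reduce, we empty the list and apply (1) once for each row of the new $C$.

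#### 3.1.3 Update Algorithm

A level consumes rows and *emits* rows. The emitted rows are its snapshots.

**Algorithm 1: Update$(a)$.** Here $H$ always refers to the current $C$.

```
1  if ‖a‖² ≥ θ then emit a and return
2  while a H aᵀ ≥ 1 do
3      x ← H aᵀ;   u ← Cx / ‖Cx‖;   b ← uᵀC
4      C ← C − u b;   emit b                   // dump
5  append the row a to C                       // insertion
6  if C has 2ℓ rows then C ← Reduce(C)         // reduction
```

#### 3.1.4 Multiple Levels and Query Algorithm

**Algorithm 2: BarrierSketch.**

- **Initialize.** Create levels $j=0,\dots,\lceil\log_2R\rceil$, with thresholds $\theta_j=2^jN/\ell$. Each level has a queue holding its last $8\ell$ snapshots, stamped with the time of emission.
- **Update.** Give $a_t$ to every level.
- **Query.** Call a level *usable* if fewer than $8\ell$ snapshots in its queue have timestamps in the window. Take the lowest usable level, stack those snapshots on its current $C$, and return Reduce of the stack.

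### 3.2 Analysis

**Theorem 1.** *BarrierSketch solves Problem 1 deterministically, in $O(\frac d\varepsilon\log R)$ space and $O(\frac d\varepsilon\log R)$ amortized time per update. At every time, its output $B$ has fewer than $\lceil1/\varepsilon\rceil$ rows and satisfies*
$$\|A_W^\top A_W-B^\top B\|\le13\,\varepsilon\|A_W\|_F^2 .$$

The complete proof is in Appendix A. In outline, covariance that enters a level is emitted, remains in $C$, or is lost as a flat matrix. The trace of this identity bounds both the number of snapshots and the loss. For the running time, an insertion adds less than $\theta$ to $\|C\|_F^2$ and a dump removes at least $2\theta$, so insertions pay for dumps.

## 4 Applying BarrierSketch to Other Problems

Theorem 1 does not depend on this section. The proofs are in Appendix B.

### 4.1 Faster Updates over Sliding Window

The levels can be connected in series, much like the carries in an exponential histogram [17].

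**Theorem 2.** *Problem 1 can be solved deterministically with error $25\varepsilon\|A_W\|_F^2$, space $O(\frac d\varepsilon\log R)$, and amortized update time $O(\frac d\varepsilon+\log R)$.*

### 4.2 Persistent and Distributed Matrix Sketch

A persistent sketch [18] must approximate $A_{0,t}$ for any requested $t\le T$. In the distributed problem [19], the rows arrive at $m$ sites, and a coordinator must approximate $A_{0,t}$ at every time $t$.

**Theorem 3.** *Both problems can be solved deterministically with covariance error $7\varepsilon\|A_{0,t}\|_F^2$ and amortized update time $O(d/\varepsilon)$. The persistent sketch uses $O(\frac d\varepsilon\log\|A_{0,T}\|_F^2)$ space. The distributed sketch uses $O(\frac{md}\varepsilon\log\|A_{0,T}\|_F^2)$ communication.*

## 5 Conclusion and Future Work

One shifted inverse both certifies that the residual is small and finds the direction to remove when a new row does not fit. This eliminates probability and convergence theory from the proof of the AeroSketch bounds. Like [1], we assume exact arithmetic. Since $H$ can be ill-conditioned, a finite-precision analysis and an experimental comparison would be useful next steps.

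## A Proof of Theorem 1

### A.1 The Barrier Lemma

**Lemma 1.** *On any sequence of rows, Algorithm 1 is well defined, terminates on each row, and maintains $C^\top C\prec3\theta I$. Each dump decreases $C^\top C$ by exactly $b^\top b$, and $\|b\|^2\ge2\theta$.*

*Proof.* Suppose $M=3\theta I-C^\top C\succ0$, as holds initially. At line 2 we have $\|a\|^2<\theta$. Put $x=M^{-1}a^\top$. The quantity tested is
$$\rho=ax=x^\top Mx.$$

*Case $\rho<1$.* For every $y\ne0$, Cauchy–Schwarz in the inner product defined by $M$ gives
$$(ay)^2=(x^\top My)^2\le\rho\,y^\top My<y^\top My .$$
So $M-a^\top a\succ0$, and the insertion preserves the invariant. A reduction preserves it by Fact 1.

*Case $\rho\ge1$.* Now $x\ne0$ and $\rho\le\rho^2=(ax)^2\le\theta\|x\|^2$. Therefore
$$\|Cx\|^2=3\theta\|x\|^2-\rho\ge2\theta\|x\|^2 .$$
So $u$ is a well-defined unit vector. Since $bx=\|Cx\|$, Cauchy–Schwarz gives $\|b\|^2\ge2\theta$. The new residual is $(I-uu^\top)C$, and its covariance is
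$$C^\top(I-uu^\top)C=C^\top C-b^\top b .$$
Thus the dump preserves the invariant. It also lowers $\|C\|_F^2$ by at least $2\theta$, so the loop ends. ∎

### A.2 Error Analysis

Fix the window $(s,T]$ and put $F=\|A_W\|_F^2$. Consider a level with threshold $\theta$. Let $C_t$ be its residual after time $t$, and let $E$ consist of all rows it emits during the window. Adding up the changes to $C^\top C$, using Lemma 1 and Fact 1, gives
$$A_W^\top A_W+C_s^\top C_s=E^\top E+C_T^\top C_T+D,\qquad D\text{ flat}.\tag{2}$$
Every term is positive semidefinite. Since $C_s$ has at most $2\ell$ rows and $\|C_s\|^2<3\theta$,
$$\text{both sides of (2) have trace at most }F+6\ell\theta.\tag{3}$$

**Choice of level.** A queue keeps the most recent snapshots. So a level is usable exactly when $E$ has fewer than $8\ell$ rows, and in that case its queue contains all of $E$.

Each row of $E$ has squared norm at least $\theta$. By (3), $E$ has at most $F/\theta+6\ell$ rows. Hence every level with $\theta\ge F/\ell$ is usable. This includes the top level, because $F\le NR$.

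**Error at that level.** Now take the lowest usable level. By Fact 1, the query's call to Reduce turns (2) into
$$A_W^\top A_W+C_s^\top C_s=B^\top B+D',\qquad D'\text{ flat}.$$
If $s=0$, then $C_s$ is empty and the error is $\|D'\|\le F/\ell$.

If $s>0$, the window is full and $F\ge N$. We claim that $\theta\le2F/\ell$. For level $0$ this holds because $\theta=N/\ell$. For any other level, the one below it is not usable, so $\theta/2<F/\ell$.

By (3) and flatness, $\|D'\|\le F/\ell+6\theta$. Therefore
$$-3\theta I\ \preceq\ A_W^\top A_W-B^\top B\ =\ D'-C_s^\top C_s\ \preceq\ (F/\ell+6\theta)I .$$
The error is at most $13F/\ell\le13\varepsilon F$.

### A.3 Time Complexity

We first bound the length of the list that stores $H$. Since the last reduction, or since the start, at most $2\ell$ rows have entered $C$, counting those returned by Reduce. Each had squared norm below $3\theta$. A dump removes at least $2\theta$ from $\|C\|_F^2$, so there have been at most $3\ell$ dumps in this period. The list therefore has at most $5\ell$ terms.

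Multiplying a vector by $H$ or $C$ thus costs $O(d\ell)$. So does each insertion and each dump, including its test at line 2 and its use of (1). A reduction costs $O(d\ell^2)$, including the rebuilding of $H$.

Suppose a level has made $n$ insertions in total. Each added less than $\theta$ to $\|C\|_F^2$, so the level has made at most $n/2$ dumps. It has made at most $n/\ell$ reductions. Lines 2–6 therefore cost $O(d\ell n)$ in total.

Line 1 costs $O(d)$ per row, $n\le T$, and there are $O(\log R)$ levels. The first $T$ updates therefore take $O(Td\ell\log R)$ time.

### A.4 Space Complexity

A level stores at most $2\ell$ residual rows, $5\ell$ terms of $H$, and $8\ell$ snapshots. Each takes $O(d)$ words, so the total is $O(d\ell\log R)$. This completes the proof of Theorem 1. ∎

## B Proofs for Section 4

Lemma 1, identity (2), and the per-level counts in Appendix A.3 hold whatever rows a level receives.

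### B.1 Proof of Theorem 2

Modify Algorithm 2 as follows. Give $a_t$ to level $0$ only. When a level emits a row, record it in that level's queue and immediately pass it to the next level, if there is one. Replace $8\ell$ by $14\ell$. A query that selects level $j$ stacks that level's window snapshots on the residuals of all levels $0,\dots,j$ before calling Reduce.

**Error.** Let $S_t$ be the sum of $C_t^\top C_t$ over levels $0,\dots,j$, and let $E$ be the output of level $j$ during the window. Sum (2) over these levels, each with its own input. The intermediate streams cancel, leaving
$$A_W^\top A_W+S_s=E^\top E+S_T+D,\qquad D\text{ flat}.$$
The thresholds are geometric, so $\|S_s\|\le6\theta_j$ and $\operatorname{tr}S_s\le12\ell\theta_j$. A level with $\theta_j\ge F/\ell$ therefore emits at most $13\ell$ rows in the window and is usable.

As in Appendix A.2, the error is at most $F/\ell$ when $s=0$. Otherwise the selected level has $\theta_j\le2F/\ell$, and the error is at most $F/\ell+12\theta_j\le25F/\ell$.

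**Time and space.** Let $n$ count the insertions at all levels up to time $T$. Every row comes from the stream or from a dump, and it is inserted at most once. There are at most $n/2$ dumps, so $n\le T+n/2$. Hence $n\le2T$, and there are at most $2T$ rows altogether.

Lines 2–6 cost $O(d\ell T)$ over all levels. Pass and queue each row by reference, together with its squared norm, and free it when no references remain. Line 1 then costs $O(d+\log R)$ per row over all levels. The space bound is unchanged. ∎

### B.2 Proof of Theorem 3

**Persistent sketch.** Let phase $p$ consist of the times $t$ with $2^p\le\|A_{0,t}\|_F^2<2^{p+1}$. In each nonempty phase, run one fresh level with $\theta=2^p/\ell$, and keep all its snapshots permanently. The rows of the phase have total squared norm below $2^{p+1}$. By the trace of (2), the phase produces fewer than $2\ell$ snapshots. This gives the space bound, and Appendix A.3 gives the time bound.

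For a query at time $t$, let $B$ be Reduce of all snapshots stamped at most $t$, and put $F=\|A_{0,t}\|_F^2$. Summing (2) over the phases, with the last one cut at $t$, gives
$$A_{0,t}^\top A_{0,t}=B^\top B+S+D,$$
where $D$ is flat and $S$ is a sum of one residual covariance per phase. Then $\|D\|\le F/\ell$, and
$$\|S\|\le\sum_{p\ge0:\ 2^p\le F}\frac{3\cdot2^p}{\ell}\le\frac{6F}{\ell}.$$
The error is at most $7F/\ell$.

**Distributed sketch.** Each site runs the same procedure on its own rows and sends its snapshots to the coordinator, which applies Reduce when queried. Summing the identities over the sites gives the same bounds on $S$ and $D$. Each site sends $O(\ell\log\|A_{0,T}\|_F^2)$ rows of $d$ words each. ∎
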